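# The Price of Continuity in Isotonic Smoothing of Hierarchical Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized tree isotonic regression, introduced by Punera and Ghosh, repairs the scores of a hierarchical classifier so that each parent equals, or is penalized for exceeding, its highest child. The problem can be solved exactly, but the solution can jump under arbitrarily small changes of the input. We ask what it costs to remove these jumps. For the $L_1$ objective on any tree, with positive node weights and a single positive penalty, we show that the best worst-case approximation ratio of a deterministic continuous smoother lies between $\kappa$ and $2\kappa+5$, where $\kappa$ is computed by linear programming. The lower bound is unconditional, and it also applies to convex relaxations with continuous rounding. The upper bound is achieved by a piecewise linear map computable in polynomial time. With unit weights and infinite penalty, the ratio is exactly $\lfloor n/2\rfloor$ on the worst $n$-node tree, $\Theta(\sqrt n)$ on binary caterpillars, and $\Theta(\log n/\log\log n)$ on complete binary trees.

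**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Hierarchical Classification, Isotonic Regression, Continuity, Lower Bounds

## 1. INTRODUCTION

A hierarchical classifier gives a document one score for each class of a taxonomy, and independently computed scores often contradict each other. Punera and Ghosh [14] proposed replacing them by the nearest scores, in $L_1$ distance, under which every internal class has the score of its highest child. In their regularized version a parent may exceed its children, at a price of $\gamma$ per unit. They solve both versions exactly in $O(n^2\log n)$ time. In their experiments, the gains in accuracy come from this coupling of a parent to its highest child.

The coupling also makes the problem nonconvex. Our running example is the *broom*, a path of $h$ nodes that starts at the root and has $b$ leaves attached to its last node. Let $h,b\ge 2$, let the path have score 1, and let the leaves have scores near 0. The optimal repair lifts the highest leaf to 1. An arbitrarily small perturbation can therefore move a smoothed score from nearly 0 to 1. There are two settings in which one would give up exact optimality to prevent this.

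- **Scenario A:** Documents are revised and classifiers are retrained, and the smoothed scores feed a ranking system. We would like small changes in the classifier scores to cause small changes downstream.

- **Scenario B:** Smoothing is to become a layer of a model trained by gradient descent. We would like to replace the dynamic program by a network of continuous units, or by a convex program followed by continuous rounding.

Classic isotonic regression has a continuous solution map, so one might hope for a continuous smoother that loses only a small constant factor. Whether one exists turns out to depend on the shape of the taxonomy.

OUR CONTRIBUTION.
We call the best approximation ratio of a deterministic continuous smoother the *price of continuity*, and denote it by $\rho$. For every tree with positive weights and one penalty $\gamma\in(0,\infty]$ shared by all nodes, we prove

$$\kappa\;\le\;\rho\;\le\;2\kappa+5,$$

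where $\kappa$ is the largest value among a family of linear programs, one for each internal node. The lower bound (Theorem 2.4) holds regardless of running time. It uses Brouwer's theorem to find a nearly consistent input on which the smoother ties all the leaves of a subtree. The upper bound (Theorem 2.12) uses the solutions of the same programs as directions in which to move the scores.

For unit weights and $\gamma=\infty$ we determine the worst case over $n$-node trees exactly: it is $\lfloor n/2\rfloor$ (Theorem 2.7). In Section 3 we evaluate $\rho$ on several families of trees. All these bounds concern the value of the smoothing objective on worst-case inputs, and we make no claim about classification accuracy.

## 2. CONTINUOUS ISOTONIC SMOOTHING

We define the price of continuity, prove the lower bound, and then give the smoothers that match it.

NOTATION.
Let $T$ be a rooted tree with $n\ge2$ nodes and weights $w_v>0$. For a node $v$, let $T_v$ be its subtree, let $D_v=T_v\setminus\{v\}$, and let $P_v$ be the path from the root to $v$, including both ends. For $\ell\in\mathrm{leaf}(T_v)$, let $Q(v,\ell)$ be the path from $v$ to $\ell$ with $v$ removed. The *height* of $T$ is the largest number of proper ancestors of a leaf.

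Scores are vectors $x\in\mathbb R^T$, with norm $\|x\|=\sum_v w_v|x(v)|$. For a set $U$ of nodes, $w(U)$ is its total weight, $\mathbf 1_U$ is its indicator vector, and $\mathrm{Av}_U(x)$ is the weighted average of $x$ on $U$. We write $e_v=\mathbf 1_{\{v\}}$, $t^+=\max(t,0)$ and $t^-=(-t)^+$. To *clip* a number to an interval is to replace it by the nearest point of the interval.

### 2.1 Formulation

Define the *gap* of $x$ at an internal node $v$, and the total gap, by

$$g_v(x)=x(v)-\max_{c\in\mathrm{child}(v)}x(c),\qquad G(x)=\sum_{v\text{ internal}} g_v(x)^+ .$$

Let $M$ be the set of *monotone* vectors, whose gaps are all nonnegative. Let $K\subseteq M$ be the set of *strict* vectors, whose gaps are all zero. A strict vector is determined by its values at the leaves. Fix $\gamma\in(0,\infty]$, with the conventions $\infty\cdot0=0$ and $1/\infty=0$, and put

$$\mathrm{cost}(x,y)=\|x-y\|+\gamma\,G(y).$$

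PROBLEM 2.1 (REGULARIZED TREE ISOTONIC REGRESSION [14]). *Given $x$, find $y\in M$ attaining $\mathrm{opt}(x)=\min_{y\in M}\mathrm{cost}(x,y)$.*

This is Problem 2.4 of [14] with equal penalties. For $\gamma=\infty$ it asks for a nearest point of $K$.

PROPERTY 2.2 (RATIO $r$). *A smoother is a map $S:[0,1]^T\to M$. It has ratio $r$ if $\mathrm{cost}(x,S(x))\le r\cdot\mathrm{opt}(x)$ for all $x\in[0,1]^T$.*

The price of continuity $\rho=\rho(T,w,\gamma)\ge 1$ is the infimum of the ratios of continuous smoothers. Clipping the output to $[0,1]$ preserves monotonicity and continuity and does not increase the cost, so requiring outputs in $[0,1]$ would not change $\rho$.

The following program, defined for each internal node $v$, does not involve the classifier scores.

PROBLEM 2.3 (SUPPORT PROGRAM AT $v$). *Minimize $\|\varphi\|+\gamma\beta$ over $\varphi\in M$ and $\beta\ge0$, subject to*

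$$\sum_{u\in Q(v,\ell)}w_u\big(\varphi(v)-\varphi(u)+\beta\big)\ge1\qquad\text{for all }\ell\in\mathrm{leaf}(T_v). \tag{1}$$

*When $\gamma=\infty$ we require $\beta=0$.*

For $\beta=0$, the left side of (1) is the cost of lifting the path to $\ell$ up to the score of $v$. The program thus seeks a small vector in which every way of supporting $v$ by a leaf is expensive. It is equivalent to a linear program. It is feasible, as we may take $\varphi(\ell)=-1/w_\ell$ on $\mathrm{leaf}(T_v)$ and $\varphi=0$ elsewhere. Let $\kappa_v$ be its optimal value, and let $\kappa=\max_v\kappa_v$.

### 2.2 The Lower Bound

We construct a family of inputs that are all close to $K$. On one of them the smoother must give the same score to every leaf under $v$, and its error on that input yields a solution of the support program.

THEOREM 2.4. *Every continuous smoother has ratio at least $\kappa$.*

PROOF. Let $S$ be continuous with finite ratio $r$, and fix an internal node $v$. Put $L=\mathrm{leaf}(T_v)$, $V=P_v\cup D_v$ and $R=r\,w(P_v)/\min_u w_u$. An increasing affine change of the score axis multiplies all costs by the same factor. We may therefore assume that $S$ is defined on $[-2R,R+1]^T$.

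*Forcing a tie.* For $z\in[-R,R]^L$ define

$$x_z(u)=\begin{cases}1+\max_{\ell\in L}z(\ell)&u\in P_v,\\ \max_{\ell\in\mathrm{leaf}(T_u)}z(\ell)&u\in D_v,\\ -2R&u\notin V.\end{cases}$$

The vector $x_z-\mathbf 1_{P_v}$ is strict, so $\mathrm{opt}(x_z)\le w(P_v)$. Hence $S(x_z)$ and $x_z$ differ by at most $R$ in every coordinate. Since $x_z$ agrees with $z$ on $L$, the continuous map

$$z\mapsto z-S(x_z)|_L$$

sends $[-R,R]^L$ into itself. By Brouwer's theorem it has a fixed point $z$. Write $x=x_z$ and $y=S(x)$ for this point. Then $y=0$ on $L$.

Let $B=G(y)$, which is zero if $\gamma=\infty$. Monotonicity gives $y\ge0$ on $V$, while $y\le-R<0$ outside $V$. So if we start at any $u\in V$ and repeatedly move to a child of highest $y$-score, we stay in $V$ and end in $L$. The gaps along the way sum to $y(u)$. Therefore

$$0\le y(u)\le B\qquad\text{for all }u\in V. \tag{2}$$

*Extracting a solution.* Let $m=\min(0,x(v))$, and let $\mathrm{cl}$ denote clipping to $[m,m+B]$. Define $\varphi(u)=x(u)-\mathrm{cl}(x(u))$ on $V$, and $\varphi=0$ elsewhere. The vector $x$ is monotone, the function $t-\mathrm{cl}(t)$ is nondecreasing, and $\varphi\ge0$ on $P_v$. Thus $\varphi\in M$.

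We claim that $|\varphi(u)|\le|x(u)-y(u)|$ on $V$. If $m=0$, then $|\varphi(u)|$ is the distance from $x(u)$ to $[0,B]$, and the claim follows from (2). If $m<0$, then $x(u)\le x(v)=m<y(u)$, and $|\varphi(u)|=m-x(u)\le y(u)-x(u)$. Consequently

$$\|\varphi\|+\gamma B\le\mathrm{cost}(x,y)\le r\cdot\mathrm{opt}(x). \tag{3}$$

Two clipped values differ by at most $B$. So for every $\ell\in L$,

$$\sum_{u\in Q(v,\ell)}w_u\big(\varphi(v)-\varphi(u)+B\big)\ge\sum_{u\in Q(v,\ell)}w_u\big(x(v)-x(u)\big)\ge\mathrm{opt}(x).$$

The last step holds because lifting $Q(v,\ell)$ to the score $x(v)$ makes $x$ strict. Finally, $\mathrm{opt}(x)>0$ because $g_v(x)=1$ and $\gamma>0$. Hence $(\varphi,B)/\mathrm{opt}(x)$ satisfies (1), and (3) gives $\kappa_v\le r$. □

The argument extends to convex relaxations, of any size and with any number of minimizers.

COROLLARY 2.5. *Let $C$ be a nonempty compact convex subset of a Euclidean space. Let $f:[0,1]^T\times C\to\mathbb R$ and $\sigma:[0,1]^T\times C\to M$ be continuous, with $f$ convex in its second argument. Suppose that $\mathrm{cost}(x,\sigma(x,q))\le r\cdot\mathrm{opt}(x)$ for every $x$ and every minimizer $q$ of $f(x,\cdot)$. Then $r\ge\kappa$.*

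PROOF. Rescale and define $x_z$ as above. Send $(z,q)\in[-R,R]^L\times C$ to the set $\{z'\}\times\arg\min f(x_z,\cdot)$, where $z'$ is $z-\sigma(x_z,q)|_L$ clipped to $[-R,R]$. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At the fixed point $q$ is a minimizer, so the clipping has no effect and $y=\sigma(x_z,q)$ vanishes on $L$. The rest of the preceding proof applies to this $y$. □

### 2.3 Exact Bounds for the case $\gamma=\infty$

When the penalty is infinite, two simple smoothers suffice to match Theorem 2.4 exactly on brooms. The second uses the Carathéodory argument of tropical convexity [6].

LEMMA 2.6. *Let $\gamma=\infty$, and let $T$ have height $h$ and $b$ leaves. Then $\rho\le h$ for unit weights, and $\rho\le b$ for arbitrary positive weights.*

PROOF. For the first bound, let $S(x)(v)$ be the maximum of $x$ over $\mathrm{leaf}(T_v)$. Let $y\in K$ be optimal for $x$, and put $a(u)=|x(u)-y(u)|$. Leaves are unchanged, and an internal node $v$ moves by at most $a(v)+\sum_{\ell\in\mathrm{leaf}(T_v)}a(\ell)$. The total is at most $h\sum_u a(u)=h\cdot\mathrm{opt}(x)$.

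For the second bound, fix $\varepsilon>0$. The open sets $\{x:\|x-y\|<(1+\varepsilon)\,\mathrm{opt}(x)\}$, for $y\in K$, cover $\mathbb R^T\setminus K$. Take a locally finite partition of unity $(p_j)$ on $\mathbb R^T\setminus K$, with $p_j$ supported in the set belonging to some $y_j\in K$. For $x\notin K$ define

$$S(x)=\max_{j:\,p_j(x)>0}\big(y_j-c_j(x)\big),\qquad c_j(x)=\ln\frac{\max_ip_i(x)}{p_j(x)}\ge0,$$

where the maximum is coordinatewise. Since $K$ is closed under maxima and under adding constants, $S(x)\in K$. The map is continuous off $K$, because $c_j\to\infty$ as $p_j\to0$.

Fix $x\notin K$. Call a vector *short* if it is the maximum of at most $b$ vectors $y_j-c$, each with $p_j(x)>0$ and $c\ge0$, at least one of which has $c=0$. Where a short vector lies above $x$, its error is at most that of the $y_j$ attaining the maximum. Where it lies below $x$, its error is at most that of the unshifted $y_j$. So every short vector is within distance $(1+\varepsilon)b\cdot\mathrm{opt}(x)$ of $x$.

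For each leaf, choose an index attaining the maximum that defines $S(x)$. Let $s\ge0$ be the smallest $c_j(x)$ among the chosen indices. As strict vectors are determined by their leaves, $S(x)+s$ is short. Next take $i$ with $c_i(x)=0$, and let $s'\ge0$ be the minimum of $S(x)-y_i$ over the leaves. Then $S(x)-s'$ is short as well: use $y_i$ at a leaf attaining this minimum, and the chosen indices at the other $b-1$ leaves.

Since $S(x)$ is a convex combination of these two short vectors, $\|S(x)-x\|\le(1+\varepsilon)b\cdot\mathrm{opt}(x)$. This bound also shows that setting $S(x)=x$ on $K$ extends $S$ continuously. □

THEOREM 2.7. *With unit weights and $\gamma=\infty$, the broom has $\rho=\min(h,b)$, and the maximum of $\rho$ over all $n$-node trees is $\lfloor n/2\rfloor$.*

PROOF. Let $v$ be the parent of the leaves of the broom, and let $\varphi\in M$ satisfy (1). Then $\varphi(v)^++\varphi(\ell)^-\ge1$ for each leaf $\ell$, so

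$$\|\varphi\|\ge h\,\varphi(v)^++\sum_\ell\varphi(\ell)^-\ge\min(h,b).$$

Theorem 2.4 and Lemma 2.6 give the first claim. Every tree has $h+b\le n$, and hence $\rho\le\lfloor n/2\rfloor$. The broom with $h=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$ attains this bound. □

### 2.4 Algorithm for Continuous Regularized Smoothing

The smoothers of Lemma 2.6 come with guarantees that can be far larger than $\kappa$. We now construct one with ratio $2\kappa+5$ on every tree and for every $\gamma$. It closes the gaps one at a time, from the bottom of the tree upward, and restores monotonicity by least-squares isotonic regression.

PRELIMINARY FACTS.
Let $\Pi_u x$ be the result of replacing $x$ on $T_u$ by its weighted least-squares projection onto the monotone vectors on $T_u$. Write $\Pi=\Pi_{\mathrm{root}(T)}$. Projection onto this polyhedral cone is continuous and piecewise linear, fixes $M$, and commutes with adding constants. We also use the classical fact that it preserves order: $x\le y$ coordinatewise implies $\Pi_ux\le\Pi_uy$ [15, Chapter 1].

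A *top set* of $T_u$ is a connected subset of $T_u$ that contains $u$. Parts (a) and (b) of the next lemma are standard, and the proof of (a) is the argument of Crandall and Tartar [5].

LEMMA 2.8. *For all $x,y\in\mathbb R^T$ and every node $u$:*

*(a) $\|\Pi_ux-\Pi_uy\|\le\|x-y\|$.*

*(b) $\mathrm{Av}_U(\Pi_ux)\ge\mathrm{Av}_U(x)$ for each top set $U$ of $T_u$, and $(\Pi_ux)(u)=\max_U\mathrm{Av}_U(x)$.*

*(c) $g_p(\Pi_ux)\le g_p(x)^+$ for each internal node $p$ of $T$.*

PROOF. Write $z=\Pi_ux$. Suppose $d$ is supported on $T_u$ and $z+\varepsilon d$ is monotone on $T_u$ for small $\varepsilon>0$. Then optimality of $z$ gives

$$\sum_p w_p\,(x(p)-z(p))\,d(p)\le0. \tag{4}$$

(a) Taking $d=\pm\mathbf 1_{T_u}$ shows that $\Pi_u$ preserves weighted sums. With $s=\max(x,y)$, order preservation gives

$$\|(\Pi_ux-\Pi_uy)^+\|\le\|\Pi_us-\Pi_uy\|=\|s-y\|=\|(x-y)^+\|.$$

Add the same inequality with $x$ and $y$ exchanged.

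(b) Taking $d=\mathbf 1_U$ gives $z(u)\ge\mathrm{Av}_U(z)\ge\mathrm{Av}_U(x)$. For $U=\{p\in T_u:z(p)=z(u)\}$ we may also take $d=-\mathbf 1_U$, and then both inequalities are equalities.

(c) Suppose $p\in T_u$ and $g_p(z)>0$. In (4) we may take $d=-e_p$, and also $d=e_c$ for each child $c$ of $p$. So $x(p)\ge z(p)$ and $x(c)\le z(c)$, which gives $g_p(x)\ge g_p(z)$. Outside $T_u$ only the gap at the parent of $u$ can change. It cannot increase, since $z(u)\ge x(u)$ by (b). □

Our potential function is $\Phi(x)=\min_{y\in\mathbb R^T}\mathrm{cost}(x,y)$, in which $y$ need not be monotone. It satisfies $0\le\Phi\le\mathrm{opt}$, and it is unchanged when a constant is added to $x$.

LEMMA 2.9. *For all $x$ and $u$, $\Phi(\Pi_ux)\le\Phi(x)$. If $x\in M$, then some $y\in M$ attains $\Phi(x)$.*

PROOF. By Lemma 2.8(a) and (c), $\mathrm{cost}(\Pi_ux,\Pi_uy)\le\mathrm{cost}(x,y)$. For the second claim, take $u$ to be the root. □

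For each internal node $v$, fix an optimal solution $(\varphi_v,\beta_v)$ of Problem 2.3, and set

$$\eta_v=2\beta_v+\frac2\gamma,\qquad \alpha_v(u)=2\big(\varphi_v(v)-\varphi_v(u)\big)+\eta_v\mathbf 1_{D_v}(u).$$

Then $\alpha_v(v)=0$ and $\alpha_v\ge\eta_v$ on $D_v$. Moreover $\alpha_v$ is nondecreasing along every downward path. Therefore *adding a nonnegative multiple of $\alpha_v$ to a vector increases none of its gaps.* The algorithm is given in Figure 1.

> **Algorithm** CONTINUOUSSMOOTH $(x)$
>
> 1. $z\leftarrow\Pi x$
> 2. **for** each internal node $v$, children before parents, **do** steps 3–6
> 3. $\quad\tau_v\leftarrow\min_U\dfrac{z(v)-\mathrm{Av}_U(z)}{\mathrm{Av}_U(\alpha_v)+1/w_v}$
> 4. $\quad z\leftarrow z+\tau_v\big(\eta_v\mathbf 1_{D_v}-2\varphi_v-e_v/w_v\big)$
> 5. $\quad z\leftarrow\Pi_cz$ for each $c\in\mathrm{child}(v)$
> 6. $\quad z\leftarrow\Pi z$
> 7. **return** $z-\sum_v\tau_v\eta_v\mathbf 1_{D_v}$

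**Figure 1: A continuous smoother for Problem 2.1. In step 3, $U$ ranges over the top sets of the subtrees $T_c$, $c\in\mathrm{child}(v)$. Step 7 reopens the gaps for which the penalty is paid.**

Consider the iteration for a node $v$, and drop the subscript from $\tau_v,\alpha_v,\eta_v,\varphi_v,\beta_v$. Let $z^0\in M$ be the vector at the start of the iteration, and let $z^1,z^2,z^3$ be the vectors after steps 4, 5 and 6. Monotonicity of $z^0$ gives $\tau\ge0$. Up to an additive constant,

$$z^1=z^0+\tau\alpha-(\tau/w_v)\,e_v. \tag{5}$$

So step 3 chooses $\tau$ to make $\max_U\mathrm{Av}_U(z^1)=z^1(v)$. Applying this to the sets $U=\{c\}$, and using monotonicity of $z^0$, we obtain

$$z^0(u)+\tau\eta\;\le\;\lambda:=z^0(v)-\tau/w_v\qquad\text{for all }u\in D_v. \tag{6}$$

LEMMA 2.10. *The vector $z^3$ is monotone, and its gap is zero at $v$ and at every node processed earlier. The gaps of $z^2$ are zero at $v$ and at all internal nodes of $D_v$.*

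PROOF. We use induction over the iterations. An earlier node $p$ is neither $v$ nor its parent, so (5) gives $g_p(z^1)\le g_p(z^0)=0$. By Lemma 2.8(b) and the choice of $\tau$, we have $g_v(z^2)=0$. By Lemma 2.8(c), projections keep nonpositive gaps nonpositive. The claims follow, because $z^2$ is monotone on each $T_c$ and $z^3$ is monotone on $T$. □

The main step is to show that each iteration is paid for by a drop in potential. An optimal solution can treat the gap at $v$ in three ways: it can lower $v$, pay penalties, or lift a path. The direction in step 4 gains against each of them, without knowing which one is used.

LEMMA 2.11. $\Phi(z^3)\le\Phi(z^0)-\tau$.

PROOF. By Lemma 2.9 it suffices to prove the bound for $z^1$ or for $z^2$. Additive constants do not affect $\Phi$, so assume that (5) holds exactly. Then $z^1(v)=\lambda$. Let $y\in M$ attain $\Phi(z^0)$, and put $\theta=y(v)$.

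Descend from $v$ through children of highest $y$-score to a leaf $\ell$, and let $Q=Q(v,\ell)$. The gaps of $y$ at $v$ and along $Q$ sum to $\Delta=\theta-y(\ell)$. Put $\delta=2\tau/\gamma$, and note that $\delta\le\tau\eta$.

*Case 1: $\theta\le\lambda$.* Let $y'=y+\tau\alpha$, so that $G(y')\le G(y)$. The vectors $z^1-y'$ and $z^0-y$ differ only at $v$. There the difference falls by $\tau/w_v$ and remains nonnegative. Hence $\mathrm{cost}(z^1,y')\le\Phi(z^0)-\tau$.

*Case 2: $\theta>\lambda$ and $\Delta>\delta$.* Here $\gamma$ is finite, since $y$ has a positive gap. Let $\hat y=\min(y,\theta-\delta)$ on $Q$ and $\hat y=y$ elsewhere, and put $y'=\hat y+\tau\alpha$. By (6) we have $z^0<\theta-\delta$ on $Q$, so $\|z^0-\hat y\|\le\|z^0-y\|$. Thus

$$\|z^1-y'\|\le\|z^0-y\|+\tau.$$

Let $c$ be the first node of $Q$. Since $\tau\alpha(c)\ge\delta$, we have $g_v(y')\le\theta-\delta-\hat y(c)$. For consecutive nodes $p,p'$ of $Q$, we have $g_p(y')\le\hat y(p)-\hat y(p')$. These upper bounds are nonnegative, and they sum to $\theta-\delta-y(\ell)=\Delta-\delta$. Any other internal node lies outside $Q$ and has no child in $Q$, so its gap does not increase. Hence $G(y')\le G(y)-\delta$, and

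$$\mathrm{cost}(z^1,y')\le\Phi(z^0)+\tau-\gamma\delta=\Phi(z^0)-\tau.$$

*Case 3: $\theta>\lambda$ and $\Delta\le\delta$.* Define

$$y'=\theta\ \text{ on }Q,\qquad y'=z^2\ \text{ on }D_v\setminus Q,\qquad y'=y+\tau\alpha\ \text{ outside }D_v.$$

By Lemma 2.10, $z^2$ has zero gaps on $T_v$, so $z^2\le\lambda<\theta$ there. As $y'(v)=\theta$, all gaps of $y'$ on $T_v$ are zero. Its other gaps are at most those of $y$. So $G(y')\le G(y)$.

Outside $D_v$, the distance between $z^2$ and $y'$ exceeds that between $z^0$ and $y$ by at most $\tau$. Inside $D_v$ only $Q$ contributes. Since $Q$ is a top set of a child's subtree, Lemma 2.8(b) bounds its contribution as follows:

$$\begin{aligned}\sum_{u\in Q}w_u\big(\theta-z^2(u)\big)&\le\sum_{u\in Q}w_u\big(\theta-z^0(u)-\tau\alpha(u)\big)\\&=\sum_{u\in Q}w_u\big(\theta-\delta-z^0(u)\big)-2\tau\sum_{u\in Q}w_u\big(\varphi(v)-\varphi(u)+\beta\big)\\&\le\sum_{u\in Q}w_u\,\big|y(u)-z^0(u)\big|-2\tau.\end{aligned}$$

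The last line uses constraint (1) and the fact that $y\ge\theta-\Delta\ge\theta-\delta$ on $Q$. Altogether, $\mathrm{cost}(z^2,y')\le\Phi(z^0)+\tau-2\tau$. □

THEOREM 2.12. *Algorithm* CONTINUOUSSMOOTH *is a continuous piecewise linear smoother with ratio $2\kappa+5$. If $\gamma=\infty$, it has ratio $2\kappa+3$. In particular, $\kappa\le\rho\le2\kappa+5$.*

PROOF. The vectors $\varphi_v,\alpha_v$ and the numbers $\eta_v$ do not depend on $x$. Step 3 takes the minimum of finitely many linear functions of $z$. So every step is continuous and piecewise linear.

Let $y$ be the output. By Lemma 2.10 the final $z$ is strict. Hence $g_v(y)=\tau_v\eta_v\ge0$ for every internal $v$, and $y\in M$. Lemmas 2.9 and 2.11 give

$$\sum_v\tau_v\le\Phi(\Pi x)\le\mathrm{opt}(x). \tag{7}$$

In the iteration for $v$, the vector $z^0+\tau_v\eta_v\mathbf 1_{D_v}$ is monotone by (6), so every projection fixes it. Lemma 2.8(a) then yields

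$$\|z^3-z^0-\tau_v\eta_v\mathbf 1_{D_v}\|\le\|z^1-z^0-\tau_v\eta_v\mathbf 1_{D_v}\|\le\tau_v\big(2\|\varphi_v\|+1\big).$$

Summing over the iterations gives $\|y-\Pi x\|\le\sum_v\tau_v(2\|\varphi_v\|+1)$. If $y^*\in M$ is optimal for $x$, then Lemma 2.8(a) also gives

$$\|x-\Pi x\|\le\|x-y^*\|+\|y^*-\Pi x\|\le2\,\mathrm{opt}(x).$$

For finite $\gamma$ the penalty is $\gamma G(y)=\sum_v\tau_v(2\gamma\beta_v+2)$. Adding the three terms and using (7),

$$\mathrm{cost}(x,y)\le2\,\mathrm{opt}(x)+\sum_v\tau_v(2\kappa_v+3)\le(2\kappa+5)\,\mathrm{opt}(x).$$

For $\gamma=\infty$ every $\eta_v$ is zero and no penalty is paid, so $2\kappa_v+3$ is replaced by $2\kappa_v+1$. □

COMPLEXITY. The support programs are solved once per taxonomy. Each input then requires $O(n)$ least-squares tree regressions, each taking $O(n\log n)$ time [13], and $O(n)$ executions of step 3. That step is the following linear program, in variables $t$ and $m_u\ge0$ for $u\in D_v$. Maximize $t$ subject to $m_c=0$ for $c\in\mathrm{child}(v)$ and

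$$m_u\ge w_u\big(z(u)-z(v)+t(\alpha_v(u)+1/w_v)\big)+\sum_{c\in\mathrm{child}(u)}m_c\qquad(u\in D_v).$$

Indeed, these constraints can be met exactly when the first term on the right has a nonpositive sum over every set $U$ of step 3. For rational data, the algorithm composes $O(n)$ linear maps whose coefficients have polynomial bit length. It therefore runs in polynomial time.

## 3. RESULTS ON SPECIFIC TAXONOMIES

We now evaluate the price of continuity on concrete trees. Throughout this section all weights are 1 and $\gamma\in[1,\infty]$.

### 3.1 Estimating the Support Program

Let $H_v=\min(|P_v|,\gamma)$, and let $N_k(v)$ be the number of leaves of $T_v$ within distance $k$ of $v$.

LEMMA 3.1. *For every internal node $v$ and integer $k\ge1$,*

$$\frac{\min(H_v,N_k(v))}{k}\;\le\;\kappa_v\;\le\;\frac{H_v}{k}+N_{k-1}(v).$$

PROOF. For the upper bound, set $\varphi=-1$ on the leaves of $T_v$ at distance less than $k$. In addition, set either $\varphi=1/k$ on $P_v$ or $\beta=1/k$, whichever is cheaper. Set all other variables to zero. This satisfies (1).

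For the lower bound, let $(\varphi,\beta)$ be feasible and put $a=\varphi(v)^++\beta$. The path $P_v$ and the term $\gamma\beta$ together contribute at least $H_va$ to the objective. For a leaf $\ell$ within distance $k$, monotonicity and (1) give $k(a+\varphi(\ell)^-)\ge1$. So the objective is at least $H_va+N_k(v)(1/k-a)^+$, which is at least the claimed bound. □

### 3.2 Four Families of Trees

The *binary caterpillar* of length $m$ is a path $v_1,\dots,v_m$, rooted at $v_1$, with one leaf attached to each $v_i$.

THEOREM 3.2. *For unit weights and $\gamma\ge1$, the price of continuity is as given in Table 1. The implied constants are absolute.*

| Taxonomy | $H$ | $\rho$ |
|---|---|---|
| Broom with parameters $h,b$ | $\min(h,b,\gamma)$ | $\Theta(H)$ |
| Complete $d$-ary tree of height $h$, $d\ge2$ | $\min(h,\gamma)$ | $\Theta\big(H/(1+\log_dH)\big)$ |
| Worst $n$-node tree with at most two children per node | $\min(n,\gamma)$ | $\Theta\big(H/(1+\log_2H)\big)$ |
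| Binary caterpillar of length $m$ | $\min(m,\gamma)$ | $\Theta(\sqrt H)$ |

**Table 1: The price of continuity with unit weights.**

PROOF. By Theorem 2.12 it suffices to estimate $\kappa$. Since $\rho\ge1$, we may assume $H\ge16$ in the lower bounds.

*Brooms.* Lemma 3.1 with $k=1$ gives $\kappa\ge H$ and $\kappa\le\min(h,\gamma)$. Letting $k\to\infty$ gives $\kappa\le b$.

*Trees of bounded degree.* In the second and third rows (with $d=2$ in the third), we have $H_v\le H$ and $N_{k-1}(v)\le d^{k-1}$. Taking $k=1+\lfloor\frac12\log_dH\rfloor$ gives

$$\kappa\le H/k+\sqrt H=O\big(H/(1+\log_dH)\big).$$

For the lower bound in the second row, choose $v$ so that $T_v$ has height $k=\lceil\log_dH\rceil\le(h+1)/2$. Then $H_v\ge H/2$ and $N_k(v)\ge H$, so $\kappa\ge H/(2k)$.

For the third row, let $k=\lfloor\log_2(H/4)\rfloor$, and let $T_v$ be a complete binary tree of height $k$. It has fewer than $n/2$ nodes. Place the remaining nodes on a path above it. Then $H_v\ge H/2$ and $N_k(v)\ge H/8$, so $\kappa\ge H/(8k)$.

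*Caterpillars.* Here $N_{k-1}(v)\le k-1$, so $k=\lceil\sqrt H\rceil$ gives $\kappa\le2\sqrt H$.

For the lower bound, take $v=v_i$ with $i=\lceil m/2\rceil$, and let $k=\lfloor\sqrt H\rfloor\le m/4$. Consider a feasible $(\varphi,\beta)$ of value $C$. As in Lemma 3.1, $\varphi(v)^++\beta\le C/H_v\le2C/H$. For $i<j<i+k$, the subtree of $v_j$ has at least $m/2$ nodes, so monotonicity gives $\varphi(v_j)^-\le2C/H$. Among the $k$ leaves attached to $v_i,\dots,v_{i+k-1}$, some leaf $\ell$ has $\varphi(\ell)^-\le C/k$. Its constraint (1) gives

$$1\le 4kC/H+C/k\le6C/\sqrt H .$$

Hence $\kappa\ge\sqrt H/6$. □

With unit weights, continuity thus costs only a constant factor when the height or the penalty is bounded, as Lemma 3.1 shows with $k=1$. On deep taxonomies with large penalties it can cost a polynomial factor, even if no node has more than two children.

## 4. RELATED WORK

We know of no earlier bounds on the approximation ratio of continuous smoothers for Problem 2.1. Three lines of work are close to ours.

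CONSISTENT HIERARCHICAL CLASSIFICATION.
The objective and its exact solution are due to Punera and Ghosh [14]. A different regularized isotonic problem on trees appears in [4]. Giunchiglia and Lukasiewicz [8] enforce monotonicity inside a neural network by taking maxima over subtrees, and the first smoother of Lemma 2.6 is the leaf-only form of that idea. Optimization problems are used as network layers in [3], and Pal and Li [12] build convexified layers for disjunctive constraints. Corollary 2.5 limits convex layers for our problem when their rounding is continuous and works for every minimizer. It does not cover a solver that selects a vertex of the optimal face discontinuously.

CONTINUOUS NEAR-BEST APPROXIMATION.
It is classical that nonconvexity can obstruct a continuous choice of nearest or almost nearest points; see Kainen, Kůrková and Vogt [9] and the monograph [2]. Fixed-point arguments are a standard tool in that area, and DeVore, Howard and Micchelli [7] use Borsuk's theorem to bound continuous approximation schemes. The set $K$ is tropically convex [6], and best approximation from such sets in Hilbert's projective metric is studied in [1]. Our contribution is to identify, for every weighted tree, a computable quantity that measures the obstruction in $L_1$, together with a smoother that matches it up to a constant factor.

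STABLE ALGORITHMS.
Meulemans et al. [11] study the loss in quality when a solution must move continuously along a time-varying input. Kumabe and Yoshida [10] design Lipschitz continuous algorithms for graph problems, using randomization to make the output distribution stable. We require a single deterministic map that is continuous on all inputs, and our lower bound varies many scores at once.

## 5. CONCLUSION AND FUTURE WORK

For positive weights and a common positive penalty, we have determined the cost of making $L_1$ isotonic smoothing continuous, on every tree, up to a factor of two and an additive constant. With unit weights and strict constraints, the worst case over $n$-node trees is exactly $\lfloor n/2\rfloor$.

Two questions remain open. Our characterization does not cover penalties that vary from node to node. Also, although the smoother of Theorem 2.12 is piecewise linear and hence Lipschitz, we have not shown that its Lipschitz constant, or that of any smoother with a comparable ratio, is $O(\kappa+1)$.

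## 6. REFERENCES

[1] M. Akian, S. Gaubert, V. Niţică, and I. Singer. Best approximation in max-plus semimodules. *Linear Algebra and its Applications*, 435(12):3261–3296, 2011.

[2] A. R. Alimov and I. G. Tsar'kov. *Geometric Approximation Theory*. Springer, 2021.

[3] B. Amos and J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. In *Proc. of International Conference on Machine Learning*, 2017.

[4] D. Chakrabarti, R. Kumar, and K. Punera. Page-level template detection via isotonic smoothing. In *Proc. of International Conference on World Wide Web*, pages 61–70, 2007.

[5] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

[6] M. Develin and B. Sturmfels. Tropical convexity. *Documenta Mathematica*, 9:1–27, 2004.

[7] R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

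[8] E. Giunchiglia and T. Lukasiewicz. Coherent hierarchical multi-label classification networks. In *Advances in Neural Information Processing Systems*, 2020.

[9] P. C. Kainen, V. Kůrková, and A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 29:47–56, 1999.

[10] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In *Proc. of IEEE Symposium on Foundations of Computer Science*, 2023.

[11] W. Meulemans, B. Speckmann, K. Verbeek, and J. Wulms. A framework for algorithm stability and its application to kinetic Euclidean MSTs. In *Proc. of Latin American Symposium on Theoretical Informatics*, 2018.

[12] S. Pal and C. Li. DisjunctiveNet: Neural symbolic learning via differentiable convexified optimization layers. arXiv:2605.30456, 2026.

[13] P. M. Pardalos and G. Xue. Algorithms for a class of isotonic regression problems. *Algorithmica*, 23(3):211–222, 1999.

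[14] K. Punera and J. Ghosh. Enhanced hierarchical classification via isotonic smoothing. In *Proc. of International Conference on World Wide Web*, 2008.

[15] T. Robertson, F. T. Wright, and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.
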